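# Variation of Approximate Multipliers in an Optimal Control Problem with Equality State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study regular problems with $d$ equality state constraints, a convex compact control set, and a free right endpoint. We estimate the least variation $\Lambda(\eta)$ of a multiplier that satisfies the maximum principle with error $\eta$, and the gain $g(\varepsilon)$ from violating the constraints by $\varepsilon$. For linear autonomous problems, we prove that $\Lambda\in L_2$ and $g(\varepsilon)/\varepsilon\in L_3$, and that every nonincreasing function in these classes is a lower bound near zero in some problem. Thus the best Hölder exponent of $g$ is $2/3$. For linear problems with smooth variable coefficients, the best exponent exceeds $1/2$ for each $d$ but tends to $1/2$ as $d\to\infty$. For nonlinear control-affine problems, it equals $1/2$.

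## 1. STATEMENT OF THE PROBLEM AND BASIC NOTIONS

We study the following family of problems with parameter $\varepsilon\ge0$:

$$
\begin{gathered}
K(x(1))\to\min,\qquad \dot x=f(x,u,t),\qquad x(0)=x_0,\qquad u(t)\in U,\\
|G(x(t),t)|\le\varepsilon\quad\forall t\in T=[0,1].
\end{gathered}\tag{1}
$$

Here $x\in\mathbb R^n$, the controls are measurable, and $U\subset\mathbb R^m$ is convex and compact. The functions $K$ and $f$ are of class $C^1$, $f$ is affine in $u$, and $|f|\le \mathrm{const}\,(1+|x|)$ for $u\in U$, $t\in T$. The function $G$ is of class $C^2$ with values in $\mathbb R^d$, $\operatorname{rank}G_x=d$, and $G(x_0,0)=0$. An integral cost is reduced to the form (1) by adding a state variable.

For $\varepsilon=0$, problem (1) has equality state constraints, and we assume that it has an admissible process. The words *admissible* and *optimal* refer to this problem. The trajectories of the control system form a compact set in the uniform norm, so the minimum $V(\varepsilon)$ in (1) is attained. Put

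$$
g(\varepsilon)=V(0)-V(\varepsilon),\qquad \Gamma=G_xf+G_t,\qquad \bar H=\langle\psi,f\rangle-\langle\mu,\Gamma\rangle .
$$

Multipliers are written as rows. The letter $c$ denotes positive constants that may depend on the problem and change from line to line.

**Definition 1.** An admissible trajectory $x(\cdot)$ is *regular* if $0\in\operatorname{int}\Gamma(x(t),U,t)$ for all $t\in T$.

By the separation theorem, this fails at $t$ exactly when there are $\nu\ne0$ and $u\in U$ such that $\Gamma(x(t),u,t)=0$ and $\nu\Gamma_u$ is normal to $U$ at $u$. Hence Definition 1 coincides, for problem (1), with the regularity condition of Arutyunov and Karamzin [1].

Let $(x^*,u^*)$ be an optimal process. To each $\mu\in L_\infty(T;\mathbb R^d)$ we assign the solution of the adjoint equation along this process,

$$
\dot\psi=-\bar H_x,\qquad \psi(1)=-K'(x^*(1)),\tag{2}
$$

and the residual of the maximum condition,

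$$
\Delta(\mu)=\int_0^1\Big(\max_{u\in U}\bar H(u,t)-\bar H(u^*(t),t)\Big)dt .
$$

The omitted arguments are $x^*(t)$, $\psi(t)$, and $\mu(t)$. We call $\mu$ an *exact multiplier* if $\Delta(\mu)=0$.

For problem (1), Theorem 1 in [1] gives the following assertion: *if $x^*$ is regular, then there exists an exact multiplier $\mu\in L_\infty$.* Indeed, apply that theorem with the terminal constraint $G(x(1),1)=0$. Its nontriviality condition makes the cost multiplier positive. The shift $(\psi,\mu)\mapsto(\psi+aG_x,\mu+a)$ then gives (2), and the stationarity of $\bar H$ in $u$ gives $\Delta(\mu)=0$ by convexity.

For inequality state constraints, the analogous multiplier is monotone [2]. For equality constraints, an example in [1] shows that its variation can be infinite. That example is nonconvex, and it also has an optimal process with a constant multiplier. We ask how close one can come to a maximum principle with a multiplier of bounded variation.

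**Definition 2.** Let $\|\mu\|_V=|\mu(1)|+\operatorname{Var}_T\mu$. The *least variation at accuracy $\eta$* is

$$
\Lambda(\eta)=\inf\{\|\mu\|_V:\ \Delta(\mu)\le\eta\}.
$$

Problem (1) is called *linear* if $K$ is linear, $f=A(t)x+B(t)u$, and $G=C(t)x$, where $A$, $B$, and $C$ are of class $C^3$. It is *autonomous* if $f$ and $G$ do not depend on $t$. In a linear problem, $\Lambda$ and $g$ are related by standard convex duality. Let $\sigma$ be the support function of $U$.

**Lemma 1.** *In a linear problem,*

$$
V(0)-\Delta(\mu)=\min\Big\{K(x(1))+\int_0^1\mu\dot y\,dt\Big\}=-\psi(0)x_0-\int_0^1\sigma\big((\psi-\mu C)B\big)dt,\tag{3}
$$

*where $y=Cx$ and the minimum is over all controls with values in $U$. For $\varepsilon>0$,*

$$
g(\varepsilon)=\min_\mu\{\Delta(\mu)+\varepsilon\|\mu\|_V\}.\tag{4}
$$

*In particular,*

$$
g(\varepsilon)\le\eta+\varepsilon\Lambda(\eta),\qquad \Lambda(g(\varepsilon))\le g(\varepsilon)/\varepsilon.\tag{5}
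$$

**Proof.** Along any trajectory, $\frac d{dt}(\psi x)=\mu\dot y+(\psi-\mu C)Bu$. Integrating this identity for an arbitrary control and for $u^*$, we obtain (3). Since $y(0)=0$, we have $|\int\mu\dot y\,dt|\le\|\mu\|_V\max|y|$. Hence $g(\varepsilon)\le\Delta(\mu)+\varepsilon\|\mu\|_V$ for every $\mu$.

In $\mathbb R\times C(T;\mathbb R^d)$, separate the convex set of all pairs $(K(x(1)),y)$ from the open set $\{(r,y):r<V(\varepsilon),\ \max|y|<\varepsilon\}$. The first set contains a pair with $y=0$, so the coefficient of $r$ is nonzero. We obtain a vector measure $\nu$ such that

$$
K(x(1))+\int_T\langle y,d\nu\rangle\ge V(\varepsilon)+\varepsilon|\nu|(T)
$$

for all controls. By (3), the function $\mu(t)=\nu([t,1])$ attains equality in (4). ∎

Under strong convexity and independence of the active constraint gradients, multipliers of inequality constraints are Lipschitz continuous [3]. Under an inward pointing condition, the gain from violating inequality constraints is at most linear in the violation [4]. That condition cannot hold for $G=0$. The works closest to our question are [5], on the error in attainability sets caused by discretizing equality state constraints, and [6], on exact penalization of state constraints. To our knowledge, Theorems 1 and 2 below, which are the main results, are new.

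## 2. LINEAR AUTONOMOUS PROBLEMS

**Theorem 1.** (a) *If a linear autonomous problem has a regular optimal trajectory, then*

$$
\int_0^1\Lambda(\eta)^2\,d\eta<\infty,\qquad \int_0^1\Big(\frac{g(\varepsilon)}{\varepsilon}\Big)^3d\varepsilon<\infty.\tag{6}
$$

(b) *Let $\Lambda_0\in L_2(0,1)$ and $N_0\in L_3(0,1)$ be nonnegative and nonincreasing. There exists a linear autonomous problem with $n=m=4$ and $d=1$ such that*

$$
\Lambda(\eta)\ge\Lambda_0(\eta),\qquad g(\varepsilon)/\varepsilon\ge N_0(\varepsilon)
$$

*for all sufficiently small $\eta,\varepsilon>0$. Its optimal process is unique, regular, and polynomial in $t$.*

**Remark 1.** Both integrands in (6) are nonincreasing, the second by (4). Therefore,

$$
\Lambda(\eta)=o(\eta^{-1/2}),\qquad g(\varepsilon)=o(\varepsilon^{2/3}).
$$

By (b), neither exponent can be improved. More precisely, the bound $g(\varepsilon)\ge\varepsilon^{2/3}|\ln\varepsilon|^{-p}$ for all small $\varepsilon$ occurs in some problem of this class if and only if $p>1/3$.

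**Proof of Theorem 1.** (a) Let $\mu$ be an exact multiplier, let $\psi$ solve (2), and put $p=\psi-\mu C$. Then $\dot\psi=-pA$. We mollify $\mu$ with a radius that vanishes at the ends of $T$.

Fix a smooth even function $\varrho\ge0$ with support in $(-1,1)$ and integral $1$. For $0<h<1/4$, put

$$
r(t)=\min\{t/2,\ h,\ (1-t)/2\},\qquad \phi_s(t)=t+sr(t),
$$

$$
(Sv)(t)=\int\varrho(s)\dot\phi_s(t)\,v(\phi_s(t))\,ds,\qquad \bar\psi(t)=\int\varrho(s)\psi(\phi_s(t))\,ds .
$$

For $|s|\le1$, the map $\phi_s$ is an increasing bi-Lipschitz bijection of $T$. Moreover, $\int\varrho(s)\dot\phi_s(t)\,ds=1$. Jensen's inequality and a change of variables give

$$
\int_0^1\sigma((Sp)B)\,dt\le\int_0^1\sigma(pB)\,dt.\tag{7}
$$

The function $\bar\psi$ coincides with $\psi$ at $0$ and $1$ and satisfies $\dot{\bar\psi}=-(Sp)A$. Since $\psi$ is Lipschitz and $\varrho$ is even, $|S\psi-\bar\psi|\le cr|\dot r|$. Note that $\int_0^1r|\dot r|\,dt=h^2$.

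Let $\mu_h=S\mu$ on $[h^2,1-h^2]$ and $\mu_h=0$ elsewhere, and let $\psi_h$ be the corresponding solution of (2). The preceding estimate shows that

$$
\|Sp-(\bar\psi-\mu_hC)\|_{L_1}\le ch^2 .
$$

Gronwall's inequality now gives $\max|\psi_h-\bar\psi|\le ch^2$, so that $\|Sp-(\psi_h-\mu_hC)\|_{L_1}\le ch^2$. Comparing (3) for $\mu_h$ and for $\mu$ and using (7), we find that $\Delta(\mu_h)\le ch^2$.

It remains to estimate the variation. On $(h^2,2h)$ we have

$$
\mu_h(t)=\frac2t\int\varrho_1\Big(\frac{2\xi}t-2\Big)\mu(\xi)\,d\xi,\qquad \varrho_1(s)=\Big(1+\frac s2\Big)\varrho(s),
$$

whence $|\dot\mu_h(t)|\le c/t$. A symmetric estimate holds near $t=1$. On $(2h,1-2h)$ we have $\mu_h=\varrho^h*\mu$, where $\varrho^h=h^{-1}\varrho(\cdot/h)$ and $\mu$ is extended by zero. The four possible jumps of $\mu_h$ are bounded. Consequently,

$$
\Lambda(ch^2)\le c\ln(1/h)+\|(\varrho^h*\mu)'\|_{L_2(\mathbb R)} .
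$$

By Plancherel's theorem,

$$
\int_0^\infty\|(\varrho^h*\mu)'\|^2_{L_2(\mathbb R)}\,h\,dh=c\|\mu\|_{L_2}^2 .
$$

The substitution $\eta=ch^2$ gives the first relation in (6).

Put $L_j=1+\Lambda(2^{-j})$ and $\varepsilon_j=2^{-j}/L_j$. Then $\varepsilon_j\downarrow0$ and $\sum2^{-j}L_j^2<\infty$. By (5),

$$
\int_{\varepsilon_{j+1}}^{\varepsilon_j}\Big(\frac{g(\varepsilon)}\varepsilon\Big)^3d\varepsilon\le\int_{\varepsilon_{j+1}}^{\varepsilon_j}\Big(\frac{2^{-j}}\varepsilon+L_j\Big)^3d\varepsilon\le c\,2^{-j}(L_{j+1}^2+L_j^2).
$$

Summation gives the second relation in (6).

(b) We first show that it suffices to obtain the bound on $\Lambda$. Put $N_j=N_0(2^{-j-1})$ for $j\ge1$. Then $\sum2^{-j}N_j^3<\infty$, so the nonincreasing function

$$
\Lambda_1(\eta)=\Big(\sum_{j:\ \eta<2^{-j}N_j}N_j^2\Big)^{1/2}
$$

belongs to $L_2$. We may therefore assume that $\Lambda_0\ge\Lambda_1$. Suppose that $\Lambda\ge\Lambda_0$ near zero, and let $2^{-j-1}<\varepsilon\le2^{-j}$ with $j$ large. Since $2^{-j}N_j\to0$, every $\mu$ satisfies $\Delta(\mu)\ge2^{-j}N_j$ or $\|\mu\|_V\ge N_j$. By (4), $g(\varepsilon)\ge\varepsilon N_j\ge\varepsilon N_0(\varepsilon)$.

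Next we construct an auxiliary function. The sequence $\alpha_j=4^{-j}\Lambda_0(16^{-j})$, $j\ge1$, belongs to $\ell_2$. Choose a positive sequence $(\beta_j)\in\ell_2$ with $\alpha_j=o(\beta_j)$. Put $a_j=\sum_k2^{-|k-j|}\beta_k$, scaling $\beta$ so that $\sum a_j^2\le1$. Then

$$
1/2\le a_{j+1}/a_j\le2,\qquad \alpha_{j+k}=o(a_j)\quad\text{for each fixed }k.\tag{8}
$$

We use the complex Riesz products of Salem and Zygmund (see [7]):

$$
\Pi_j(t)=\prod_{k=1}^j\big(1+\mathrm i\,a_k\sin(2\pi4^kt)\big),\qquad w_j=\operatorname{Im}\Pi_j .
$$

They satisfy $|\Pi_j|\le\exp(1/2)<2$. The difference $w_j-w_{j-1}=a_j\sin(2\pi4^jt)\operatorname{Re}\Pi_{j-1}$ is bounded by $2a_j$, and the moduli of its frequencies lie between $\frac234^j$ and $\frac434^j$. These ranges are disjoint, and $\Pi_{j-1}$ has mean value $1$. Hence $w_j$ converges in $L_2$ to a function $w$ such that

$$
|w|\le\exp(1/2),\qquad \int_0^1w\,dt=0,\qquad \int_0^1w(t)\sin(2\pi4^jt)\,dt=\frac{a_j}2 .
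$$

Let $W(t)=\int_0^tw$ and $W_j(t)=\int_0^tw_j$. By the classical inequalities of Bernstein and Bohr, a trigonometric polynomial $F$ whose frequencies have moduli in $[N,2N]$ satisfies $|F'|\le cN\max|F|$ and $|\int_0^tF|\le cN^{-1}\max|F|$. Apply them to the differences $w_k-w_{k-1}$ and sum with the use of (8). This gives $|\dot w_j|\le ca_j4^j$ and $|W-W_j|\le ca_j4^{-j}$. Taylor's formula for $W_{j+l}$, together with (8), now yields

$$
|W(s)-W(t)-(s-t)w_{j+l}(t)|\le c_0a_j\big(2^{-l}4^{-j}+8^l4^j(s-t)^2\big)\tag{9}
$$

for all $s,t\in T$ and $j,l\ge1$, where $c_0$ is an absolute constant.

Now define a convex function and a convex compact set by

$$
\varphi(v,z)=\max_{s\in T}\big(2sv-s^2+W(s)z\big),
$$

$$
U=\{(v,z,b,e):\ |v|\le2,\ |z|\le1,\ |b|\le1,\ 2|b|+\varphi(v,z)\le e\le9\}.
$$

The required problem is

$$
J=\int_0^1(e+2\xi)\,dt-2\xi(1)\to\min,\qquad \dot\xi=v,\quad\dot\zeta=z,\quad\dot y=\zeta+b,\qquad G=y,
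$$

with zero initial values. It is linear and autonomous, and integration by parts gives $J=\int_0^1(e-2tv)\,dt$.

If $y\equiv0$, then $b=-\zeta$. Taking $s=t$ in the definition of $\varphi$ and using $W(1)=0$, we obtain

$$
J\ge\int_0^1\big(2|\zeta|-t^2+Wz\big)dt=-\frac13+\int_0^1\big(2|\zeta|-w\zeta\big)dt\ge-\frac13 .
$$

Equality requires that $\zeta\equiv0$, that $e=\varphi(v,0)$, and that $s=t$ maximize $2sv-s^2$. Thus $V(0)=-1/3$, and the only optimal control is $(t,0,0,t^2)$. Its trajectory is regular, because $\Gamma(x^*(t),U,t)=[-1,1]$.

Fix $l$ with $c_02^{-l}\le1/(8\pi)$, and put $\lambda_j=(c_08^la_j4^j)^{-1}$. By (8), $\lambda_j\le1$ for large $j$. For such $j$, the control

$$
z=\lambda_j\cos(2\pi4^jt),\qquad v=t-\tfrac12zw_{j+l}(t),\qquad b=0,\qquad e=\varphi(v,z)
$$

takes values in $U$. It gives $|y|\le\lambda_j16^{-j}$ and

$$
\int_0^1Wz\,dt=-\int_0^1w\zeta\,dt=-\frac{\lambda_ja_j4^{-j}}{4\pi}.
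$$

By (9) and the choice of $l$ and $\lambda_j$,

$$
e-2tv=-t^2+\max_{s\in T}\Big(z\big(W(s)-(s-t)w_{j+l}(t)\big)-(s-t)^2\Big)\le-t^2+zW(t)+\frac{\lambda_ja_j4^{-j}}{8\pi}.
$$

Hence $g(\lambda_j16^{-j})\ge2\eta_j$, where $\eta_j=\lambda_ja_j4^{-j}/(16\pi)=c_116^{-j}$ and $c_1$ does not depend on $j$. From (5) we obtain $\Lambda(\eta_j)\ge a_j4^j/(16\pi)$.

Fix $k\ge1$ with $16^{1-k}\le c_1$. For $\eta_{j+1}<\eta\le\eta_j$, we have

$$
\Lambda(\eta)\ge\frac{a_j4^j}{16\pi},\qquad \Lambda_0(\eta)\le4^{j+k}\alpha_{j+k}.
$$

By (8), $\Lambda(\eta)\ge\Lambda_0(\eta)$ for all small $\eta$. ∎

## 3. THE CASE OF VARIABLE COEFFICIENTS

The exponent $2/3$ does not survive smooth dependence on time, even when that dependence is affine. The best exponent then depends on the number of constraints.

**Theorem 2.** (a) *If a linear problem with $d$ state constraints has a regular optimal trajectory, then, for small $\varepsilon,\eta>0$,*

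$$
g(\varepsilon)\le c\,\varepsilon^{\theta},\qquad\Lambda(\eta)\le c\,\eta^{1-1/\theta},\qquad\theta=\frac12+\frac1{100d}.
$$

(b) *There is an absolute constant $c_*$ with the following property. For every sufficiently large $d$, there exists a linear problem with $d$ state constraints in which $A=0$, $C$ is constant, $B$ is affine in $t$, all admissible trajectories are regular, and, for small $\varepsilon,\eta>0$,*

$$
g(\varepsilon)\ge c\,\varepsilon^{\theta},\qquad\Lambda(\eta)\ge c\,\eta^{1-1/\theta},\qquad\theta=\frac12+\frac{c_*}{d^{1/3}}.
$$

**Remark 2.** Let $\theta(d)$ be the supremum of the exponents for which the bound on $g$ in (a) holds in all such problems. The theorem shows that $\theta(d)>1/2$ and $\theta(d)\to1/2$. It does not determine the order of $\theta(d)-1/2$, which lies between $d^{-1}$ and $d^{-1/3}$, or the least $d$ for which $\theta(d)<2/3$.

In Section 2, using at time $t$ a control designed for time $s$ cost $(t-s)^2$. The next lemma lets us raise this cost to $|t-s|^{1+\gamma}$, with $\gamma$ small, by means of finitely many constraints.

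**Lemma 2.** *For each integer $L\ge1$, there exist $D\le c_2L^3$, with $c_2$ absolute, and bounded Borel functions $\alpha:[0,1)\to\mathbb R$ and $\beta,\nu:[0,1)\to\mathbb R^D$ such that*

$$
(t-s)\big(\alpha(s)+\langle\beta(s),\nu(t)\rangle\big)\ge|t-s|^{1+\gamma}\qquad\forall s,t\in[0,1),\qquad\gamma=10/L.\tag{10}
$$

**Proof.** Let $N=2^L$. We begin with a known low-rank approximation of the matrix $\operatorname{sgn}(k-i)$, $0\le i,k<N$; see [8] for this method. Write $i$ and $k$ as binary words of length $L$, with the leading digit first. Take orthonormal vectors $e_\omega$ indexed by binary words, and put

$$
X_k^0=\sum_{l=1}^Le_{k_1\ldots k_l},\qquad Y_i^0=\sum_{l=1}^L(1-2i_l)\,e_{i_1\ldots i_{l-1}(1-i_l)} .
$$

These vectors have length $\sqrt L$, and $\langle Y_i^0,X_k^0\rangle=\operatorname{sgn}(k-i)$.

The Johnson–Lindenstrauss lemma [9] states that, for $0<\rho<1$, any $M\ge2$ unit vectors can be mapped into a Euclidean space of dimension $O(\rho^{-2}\ln M)$ so that their inner products change by at most $\rho$. Taking $\rho=1/(4L)$, we obtain vectors $X_k,Y_i$ in dimension $O(L^3)$ for which $Q(i,k)=\langle Y_i,X_k\rangle$ satisfies

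$$
|Q(i,k)-\operatorname{sgn}(k-i)|\le1/4 .
$$

Now let $s_j$ and $t_j$, $j\ge0$, be the digits of $s$ and $t$ in the standard base $N$ expansion. With $\lambda=1/32$, put

$$
\varkappa(s,t)=\sum_{i,j\ge0}\lambda^{i+j}Q(s_i,t_j)-\sum_{i<j}\lambda^{i+j}Q(t_i,t_j)-\sum_{i\ge j}\lambda^{i+j}Q(s_i,s_j).
$$

The first sum equals $\langle\sum\lambda^iY_{s_i},\sum\lambda^jX_{t_j}\rangle$. The second depends only on $t$, and the third only on $s$. Thus, after adding one coordinate, $4\varkappa$ has the form $\alpha(s)+\langle\beta(s),\nu(t)\rangle$.

Let $s\ne t$, and let $k$ be the first index with $s_k\ne t_k$. All terms with $\min\{i,j\}<k$ cancel. The terms with $i=j=k$ give $\lambda^{2k}(Q(s_k,t_k)-Q(s_k,s_k))$, which has the sign of $t-s$ and modulus at least $\lambda^{2k}/2$. The sum of the other terms has modulus at most

$$
\tfrac52\lambda^{2k}\big((1-\lambda)^{-2}-1\big)<\lambda^{2k}/4 .
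$$

Hence $4\varkappa(s,t)\operatorname{sgn}(t-s)\ge\lambda^{2k}=N^{-k\gamma}\ge|t-s|^\gamma$. ∎

The two correction sums imitate the group law of the Heisenberg group. They were suggested by vertical curves of anomalous dimension in that group [10].

**Proof of Theorem 2.** By (5), it suffices to prove the bounds on $g$. We start with the example.

(b) Let $L$ be the largest integer with $c_2L^3\le d-1$. For large $d$, we have $L>10$, so that $\gamma<1$. Adding zero coordinates in Lemma 2, we may assume that $D=d-1$. The Weierstrass function $w(t)=\sum_{j\ge1}2^{-\gamma j}\cos(2\pi2^jt)$ satisfies $|w(t)-w(s)|\le M|t-s|^\gamma$ for some $M$.

Put $\mu^*(t)=(w(t),\nu(t))$. For $u=(u_1,u_2,u_3,u_4)\in\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R^d$, put

$$
\ell(u,t)=u_1+tu_2+\langle\mu^*(t),u_3+tu_4\rangle,\qquad U=\{u:\ |u|\le R,\ \ \ell(u,t)\ge0\ \ \forall t\in[0,1)\},
$$

where $R>0$ is chosen below. The set $U$ is convex and compact. The required problem is

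$$
\int_0^1(u_1+tu_2)\,dt\to\min,\qquad\dot y=u_3+tu_4,\qquad y(0)=0,\qquad G=y .
$$

If $y\equiv0$, the cost equals $\int_0^1\ell(u(t),t)\,dt\ge0$. Since $0\in U$, we have $V(0)=0$. All admissible trajectories are regular, because $(|q|\sup|\mu^*|,0,q,0)\in U$ for all small $q\in\mathbb R^d$.

For $s\in[0,1)$ and $|z|\le1$, define the vector $u=u^{s,z}$ by the following identities in $t$:

$$
u_1+tu_2=(t-s)\alpha(s)-zw(s)+(M|z|)^{1+\gamma},\qquad u_3+tu_4=\big(z,(t-s)\beta(s)\big).
$$

These vectors are uniformly bounded, and we take $R$ to be a bound for them. By (10),

$$
\ell(u^{s,z},t)\ge|t-s|^{1+\gamma}-M|z|\,|t-s|^\gamma+(M|z|)^{1+\gamma}\ge0 .
$$

Thus $u^{s,z}\in U$.

Choose $a\in(0,1)$ with $(Ma)^{1+\gamma}\le a/4$. Apply the control $u(t)=u^{t,z(t)}$, where $z(t)=a2^{-j}\cos(2\pi2^jt)$. Then $\dot y=(z(t),0)$, so $|y|\le4^{-j}$. The cost is

$$
\int_0^1\big(-zw+(M|z|)^{1+\gamma}\big)dt\le-\frac a4\,2^{-j(1+\gamma)} .
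$$

Since $g$ is nondecreasing, $g(\varepsilon)\ge c\varepsilon^{(1+\gamma)/2}=c\varepsilon^{1/2+5/L}$ for all small $\varepsilon$. This proves (b).

(a) We first make all admissible trajectories regular. Let $\mu^*$ be an exact multiplier with $|\mu^*|\le R$. Add controls $(v,e)\in\mathbb R^d\times\mathbb R$ with $|v|\le e\le M$, and a state $\xi$ with $\dot\xi=v$, $\xi(0)=0$. Replace $G$ by $Cx+\xi$, and add $R\int_0^1e\,dt$ to the cost. By (3), $V(0)$ is unchanged, while $V(\varepsilon)$ does not increase. For large $M$, every admissible trajectory of the new problem is regular. It suffices to treat this problem. After a change of variables by the fundamental matrix, we may also assume that $A=0$.

We use the quadratic penalty with parameter $\delta$ described in the Appendix, with the notation $x,u,y,\psi,\mu,E,I,D_\tau$ introduced there. The constants below do not depend on $\delta$. Put

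$$
P=CB,\qquad b=\dot Pu,\qquad q=\dot CBu,\qquad a=\psi\dot Bu+\mu\ddot Cx,
$$

$$
\Omega(s,t)=\mu(t)b(s)-\mu(s)b(t).
$$

These functions are uniformly bounded by Lemma 3. We have $\dot\psi=\mu\dot C$. On a set $T'$ of full measure, $\dot y=\dot Cx+Pu$ and $u(t)$ maximizes $(\psi B-\mu P)(t)u$ over $U$.

*Step 1: a two-point inequality.* Let $s<t$ belong to $T'$, let $\tau=t-s$, and write $[F]=F(t)-F(s)$. Adding the maximum conditions at $s$ and $t$ gives $[\mu P][u]\le[\psi B][u]$. The functions $\dot P$, $\dot CB$, $\psi\dot B$, and $\ddot Cx$ are uniformly Lipschitz. Therefore,

$$
\begin{aligned}
{}[\mu P][u]&=[\mu][Pu]-\mu(t)[P]u(s)+\mu(s)[P]u(t)\\
&=[\mu][\dot y]-[\mu][\dot Cx]-\tau\Omega(s,t)+O(\tau^2),\\
[\psi B][u]&=\Big(\int_s^t\mu\Big)[q]+\tau[\psi\dot Bu]+O(\tau^2),\\
[\mu][\dot Cx]&=[\mu]\int_s^tq+\tau[\mu\ddot Cx]+O(\tau^2).
\end{aligned}
$$

It follows that

$$
[\mu][\dot y]\le\tau\big(\Omega(s,t)+[a]\big)+\Big(\int_s^t\mu\Big)[q]+[\mu]\int_s^tq+c\tau^2.\tag{11}
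$$

Integrate (11) in $s$ with $\tau$ fixed. The integral of $[a]$ is $O(\tau)$. The two terms containing $q$ add up to the derivative in $s$ of $(\int_s^{s+\tau}\mu)(\int_s^{s+\tau}q)$, and this product is $O(\tau^2)$. Hence

$$
I(\tau)\le\tau\int_0^{1-\tau}\Omega(s,s+\tau)\,ds+c\tau^2.\tag{12}
$$

Since $\Omega(s,t)=[\mu](b(s)+b(t))-[\mu b]$ and $|\dot\mu|\le c\delta^{-1/2}$, we get $I(\tau)\le c\tau^2\delta^{-1/2}$. By (18), the same bound holds for $\delta\|D_\tau\dot\mu\|_{L_2}^2$. Divide by $\tau^2$, let $\tau\to0$, and use $\dot y=-\delta\ddot\mu$. The result is

$$
\|\dot y\|_{L_2}^2\le c\sqrt\delta.\tag{13}
$$

*Step 2: a pigeonhole argument.* Put

$$
r=9d+3,\qquad N=\lfloor\delta^{-1/(4r+14)}\rfloor,\qquad h=N^{-r-3}.
$$

Divide $T$ into $N$ equal *blocks*, and divide each block into *cells* of length $h$. Call a point $t\in T'$ *good* if $|\dot y(t)|\le h$. By (13), the other points form a set of measure at most $c\sqrt\delta/h^2\le c/N$. Define

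$$
Z(s_1,s_2,s_3)=\Omega(s_1,s_2)+\Omega(s_2,s_3)+\Omega(s_3,s_1).
$$

In each cell that contains good points, mark a triple of good points at which $|Z|$ is at least half of its supremum over all such triples in the cell. The values of $(\mu,b,q,a)$ at the marked points form a vector in a fixed bounded subset of $\mathbb R^r$. Cover this subset by at most $cN^r$ disjoint cubes of side $1/N$. The cube containing the vector is called the *type* of the cell.

Call a cell *paired* if its block contains a later cell of the same type at distance at least $Nh$. Each block contains at most $N+1$ unpaired cells of each type. The unpaired cells that contain good points therefore have total length at most $cN^{r+2}h=c/N$.

We claim that

$$
|Z|\le c/N\quad\text{for all triples of good points in one paired cell.}\tag{14}
$$

Let $s_1,s_2,s_3$ be the marked points of such a cell, and let $t_1,t_2,t_3$ be those of the corresponding later cell. Then $Nh\le t_j-s_i\le1/N$. Let $\bar\mu$ and $\bar q$ be the mean values of $\mu$ and $q$ between the left endpoints of the two cells. The mean values over $[s_i,t_j]$ differ from them by at most $c/N$.

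Put $\Phi=a+\bar\mu q+\mu\bar q$. Apply (11) to $(s_i,t_j)$ and divide by $t_j-s_i$. Since both points are good, we obtain

$$
\Omega(s_i,t_j)+\Phi(t_j)-\Phi(s_i)\ge-c/N .
$$

The two cells have the same type, so replacing $t_j$ by $s_j$ changes the left side by at most $c/N$. Thus

$$
\Omega(s_i,s_j)+\Phi(s_j)-\Phi(s_i)\ge-c/N,\qquad i,j=1,2,3 .
$$

The left side is antisymmetric in $i$ and $j$, so its modulus is at most $c/N$. Cyclic summation gives $|Z(s_1,s_2,s_3)|\le c/N$. The choice of the marked triple now implies (14).

*Step 3: conclusion.* In each paired cell $J$, fix a good point $s_J$. Put $F(s)=\Omega(s,s_J)$ for $s\in J$, and put $F=0$ on the other cells. If $s$ and $s+\tau$ are good points of the same paired cell, then (14) gives

$$
\Omega(s,s+\tau)+F(s+\tau)-F(s)\le c/N .
$$

The remaining $s\in[0,1-\tau]$ form a set of measure at most $c/N+\tau/h$, on which the left side is bounded. Since $\int_0^{1-\tau}D_\tau F\,ds=O(\tau)$, we conclude that

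$$
\int_0^{1-\tau}\Omega(s,s+\tau)\,ds\le c\,(1/N+\tau/h).
$$

Take $\tau_0=(N\delta)^{1/3}$. Then $\tau_0/h\le N^{-(r+4)/3}\le1/N$, and (12) gives $I(\tau)\le c\tau_0/N$ for $\tau\le\tau_0$. By (19),

$$
E(\delta)\le c\big(\delta^{1/3}N^{-2/3}+\sqrt\delta\big)\le c\,\delta^{\kappa},\qquad\kappa=\frac{18d+14}{54d+39}.
$$

The last assertion of Lemma 3 bounds $g$ with the exponent

$$
\frac{2\kappa}{1+\kappa}=\frac12+\frac3{144d+106}>\frac12+\frac1{100d}.
$$

This proves (a). ∎

## 4. THE NONLINEAR CASE

For comparison, we record a simpler fact: without linearity, the limiting exponent $1/2$ is already attained for one constraint.

**Theorem 3.** *If all optimal trajectories of problem* (1) *with $\varepsilon=0$ are regular, then $g(\varepsilon)\le c\sqrt\varepsilon$ for small $\varepsilon$. There exists such a problem, autonomous and bilinear, with $n=3$, $d=1$, and a polytope $U$, in which $g(\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon$.*

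**Proof.** We again use Lemma 3. The functions $\psi(t)f(x(t),v,t)$ and $\Gamma(x(t),v,t)$ are Lipschitz in $t$, uniformly in $v\in U$ and $\delta$, and $\mu$ is uniformly bounded. Adding the maximum conditions at $s$ and $t$, we obtain

$$
\langle\mu(t)-\mu(s),\dot y(t)-\dot y(s)\rangle\le c|t-s|
$$

for all $s$ and $t$ in a set of full measure. Hence $I(\tau)\le c\tau$. Taking $\tau_0=\delta^{1/3}$ in (19) gives $E(\delta)\le c\delta^{1/3}$, and so $g(\varepsilon)\le c\sqrt\varepsilon$.

For the lower bound, take the problem

$$
\begin{gathered}
\int_0^1(u_3+u_4\xi)\,dt\to\min,\qquad\dot\xi=u_1,\quad\dot y=\xi+u_2,\quad\xi(0)=y(0)=0,\quad G=y,\\
|u_1|\le1,\qquad|u_2|\le u_3\le2,\qquad|u_4|\le1 .
\end{gathered}\tag{15}
$$

All admissible trajectories are regular, since $|\xi|\le1$. If $y\equiv0$, then $u_3\ge|\xi|$, and hence $V(0)=0$. For $h=1/(2\pi j)$, $j=1,2,\dots$, the control $(\cos(t/h),0,0,-\sin(t/h))$ gives $|y|\le2h^2$ and has cost $-h/2$. Thus $g(2h^2)\ge h/2$, and the monotonicity of $g$ gives the required bound. ∎

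## 5. APPENDIX

Here we prove the estimates for the quadratic penalty used in Sections 3 and 4. For $\delta>0$, let $(x,u)$ solve the following problem without state constraints:

$$
K(x(1))+\frac1{2\delta}\int_0^1|G(x,t)|^2dt\to\min,\qquad\dot x=f(x,u,t),\quad x(0)=x_0,\quad u(t)\in U.\tag{16}
$$

Put

$$
y(t)=G(x(t),t),\qquad\mu(t)=\frac1\delta\int_t^1y(s)\,ds,\qquad E(\delta)=\frac1\delta\|y\|_{L_2}^2=\delta\|\dot\mu\|_{L_2}^2,
$$

and let $\psi$ solve (2) with $(x,u)$ in place of $(x^*,u^*)$. For $s\in[0,1-\tau]$, write $D_\tau F(s)=F(s+\tau)-F(s)$, and put

$$
I(\tau)=\int_0^{1-\tau}\langle D_\tau\mu,D_\tau\dot y\rangle\,ds .
$$

**Lemma 3.** *Suppose that all optimal trajectories of problem* (1) *with $\varepsilon=0$ are regular. Then $u(t)$ maximizes $\bar H(x(t),\cdot,t,\psi(t),\mu(t))$ over $U$ for almost all $t$. For all small $\delta$ and all $\tau,\tau_0\in(0,1/2]$,*

$$
|\mu|+|\psi|+|\dot\psi|\le c,\qquad|\dot\mu|\le c\,\delta^{-1/2},\tag{17}
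$$

$$
\delta\|D_\tau\dot\mu\|_{L_2}^2\le I(\tau)+c\min\{\delta^{1/2},\ \tau^2\delta^{-1/2}\},\tag{18}
$$

$$
E(\delta)\le c\Big(\delta\tau_0^{-2}+\delta^{1/2}+\sup_{0<\tau\le\tau_0}I(\tau)\Big),\tag{19}
$$

*where $c$ is independent of $\delta$, $\tau$, and $\tau_0$. If $E(\delta)=O(\delta^\kappa)$ for some $\kappa>0$, then $g(\varepsilon)=O(\varepsilon^{2\kappa/(1+\kappa)})$.*

**Proof.** By the classical maximum principle with a free endpoint [11], $u(t)$ maximizes $pf$ over $U$, where

$$
\dot p=-pf_x+\delta^{-1}y^{\top}G_x,\qquad p(1)=-K'(x(1)).
$$

The identity $\frac d{dt}G_x=\Gamma_x-G_xf_x$ shows that $\psi=p+\mu G_x$. Hence $\bar H=pf-\mu G_t$, which proves the first assertion.

Let $V_\delta$ be the minimum in (16). Since $V_\delta\le V(0)$, we have $\|y\|^2_{L_2}\le c\delta$. By compactness, $y\to0$ uniformly as $\delta\to0$, every limit point of the trajectories $x$ is optimal, and $V_\delta\to V(0)$.

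The continuous function $\min_{|e|=1}\max_{v\in U}\langle e,\Gamma(x,v,t)\rangle$ is positive on the union of the graphs of all optimal trajectories, which is compact. For small $\delta$, it is therefore at least some fixed $\rho>0$ along $x(\cdot)$. Since $\delta\ddot\mu=-\dot y$, the maximum condition gives

$$
\delta\langle\mu,\ddot\mu\rangle\ge\rho|\mu|-c|\psi|\quad\text{almost everywhere.}\tag{20}
$$

In addition, Gronwall's inequality gives $|\psi(t)|\le c(1+\int_t^1|\mu|)$.

Suppose that $\mu\not\equiv0$. For $\lambda>0$, let $t_0$ be a maximum point of $\chi(t)=\exp(\lambda t)|\mu(t)|$, and put $M=|\mu(t_0)|>0$. Since $\mu(1)=0$ and $\dot\mu(0)=0$, we have $0<t_0<1$. Moreover, $\int_{t_0}^1|\mu|\le M/\lambda$, so $|\psi(t_0)|\le c(1+M/\lambda)$.

Near $t_0$ we have $|\mu|''\ge\langle\mu,\ddot\mu\rangle/|\mu|$. Together with (20), this yields

$$
\delta\exp(-\lambda t)\,\ddot\chi\ge\rho-c|\psi|/|\mu|-2\lambda|y|
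$$

almost everywhere near $t_0$. The right side is continuous. It cannot be positive at $t_0$, since $\chi$ would then be strictly convex near an interior maximum. Thus

$$
\rho\le c/M+c/\lambda+2\lambda\max|y|,
$$

with $c$ independent of $\lambda$. Fix $\lambda$ large and then take $\delta$ small. This gives $M\le c$, and the first estimate in (17) follows. The second follows from $|\ddot\mu|\le c/\delta$ and Taylor's formula with step $\sqrt\delta$.

Since $y=-\delta\dot\mu$, integration by parts gives

$$
I(\tau)=\delta\|D_\tau\dot\mu\|_{L_2}^2+\langle D_\tau\mu,D_\tau y\rangle\Big|_{s=0}^{s=1-\tau}.
$$

Here $|D_\tau\mu|\le c\min\{1,\tau\delta^{-1/2}\}$ and $|D_\tau y|\le c\min\{\delta^{1/2},\tau\}$, which proves (18).

For $s\le1/2$, we have

$$
\dot\mu(s)=\frac1{\tau_0}D_{\tau_0}\mu(s)-\frac1{\tau_0}\int_0^{\tau_0}D_\tau\dot\mu(s)\,d\tau .
$$

The analogous identity with backward differences holds for $s\ge1/2$. By Minkowski's inequality,

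$$
\|\dot\mu\|_{L_2}\le c/\tau_0+2\sup_{0<\tau\le\tau_0}\|D_\tau\dot\mu\|_{L_2}.
$$

Combining this with (18), we obtain (19).

Finally, use $(x,u)$ as a competitor in (16) with parameter $\delta/2$. This gives $V_{\delta/2}\le V_\delta+E(\delta)/2$. If $E(\delta)=O(\delta^\kappa)$, summation over $\delta,\delta/2,\dots$ gives $V(0)-V_\delta\le c\delta^\kappa$. On the other hand, $V_\delta\le V(\varepsilon)+\varepsilon^2/(2\delta)$. Therefore,

$$
g(\varepsilon)\le c\,\delta^\kappa+\frac{\varepsilon^2}{2\delta},
$$

and it remains to take $\delta=\varepsilon^{2/(1+\kappa)}$. ∎
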